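# A Sharper PAC RL Algorithm for Episodic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to learn a near-optimal policy in a partially observable Markov decision process (POMDP) with $S$ hidden states and $A$ actions. In the model of Guo, Doroudi and Brunskill (2016), we remove the reachability and transition-rank assumptions. We also improve the best later bound known to us by a factor between $S/2$ and $SA$, up to logarithms. In the standard weakly revealing model with $O\ge S^2$ observations, we gain a factor of order $S$. For general POMDPs with one revealing action, we prove a lower bound that matches our upper bound in every parameter except the horizon, when observations are numerous and weakly informative. The same construction shows that linear dependence on $O$ is necessary in the standard model, where only $\sqrt O$ was known.

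## 1 INTRODUCTION

An agent that cannot see the state of its environment must learn what its observations mean while it learns how to act. Guo et al. (2016) showed that polynomially many episodes can suffice. They assume full-rank transition, observation and reward matrices, and that every state is reachable in two steps. Their bound scales as

$$\frac{H^4V_{\max}^2A^{12}S^{12}|R|^4|Z|^4}{\sigma_T^6\,\sigma_R^8\,\sigma_Z^8\,\epsilon^2},$$

times a further conditioning factor. Here $H$ is the horizon, $V_{\max}$ bounds the return, $R$ and $Z$ are the reward and observation alphabets, and the $\sigma$'s are least singular values.

The best later bound we know is due to Chen, Bai and Mei (2022). When the revealing matrix has least singular value at least $\sigma$, it has the form

$$\widetilde{\mathcal O}\!\left(\frac{H^2V_{\max}^2S^2A}{\sigma^2\epsilon^2}\cdot X\right),$$

where $X$ is the log covering number of the model class, essentially its number of parameters. Our main contribution is to replace $X$ by a smaller quantity. The settings below are defined in Section 3.

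| Setting | Previous $X$ | New $X$ |
|---|---|---|
| 1. Model of Guo et al. | $SA(\lvert Z\rvert+\lvert R\rvert)$ | $\lvert Z\rvert+\lvert R\rvert+SA$ |
| 2. One revealing action | $S^2AO$ | $O+S^2$ |
| 3. Standard weakly revealing model | $SO+S^2A$ | $O+S^2$ |

The previous entries in the first two rows come from specializing their theorem on predictive state representations. In Settings 2 and 3, our result holds under a condition weaker than the singular value bound. Under that condition we also prove lower bounds.

## 2 BACKGROUND AND RELATED WORK

Guo et al. (2016) and Azizzadenesheli et al. (2016) estimate POMDP parameters by the method of moments. Jin et al. (2020) removed the reachability and transition-rank assumptions by exploring optimistically. Liu et al. (2022) introduced optimistic maximum likelihood, and Chen, Bai and Mei (2022) sharpened its analysis. More recently, Zhang et al. (2026) derived parameter recovery from likelihood bounds under ergodicity.

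Chen et al. (2023) consider emission matrices with a left inverse of $\ell_1\to\ell_1$ norm at most $\kappa_1$. Ignoring $H$, and for $O\ge SA$, they give a lower bound of order $SA\sqrt O\kappa_1^2/\epsilon^2$ and an upper bound of order $S^2AO\kappa_1^2/\epsilon^2$. Our lower bound reuses their combination of a tree, a combination lock and a second-moment argument. It embeds the detection of a rank-one matrix in place of uniformity testing.

Our algorithm borrows several ideas:

- Optimistic elimination by average Bellman errors, with a volume potential, is from Jiang et al. (2017) and Du et al. (2021).
- Representing hidden-state values by functions of observations follows Cai et al. (2022) and Uehara et al. (2022).
- Hefny et al. (2015) treat spectral learning as instrumental-variable regression.
- Finding the range of a matrix with Gaussian test vectors is standard (Halko et al., 2011).

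The new part is the construction of instruments from a model's own Bellman residuals. The number of instruments is chosen at random, so that the expected cost of a round is proportional to its expected progress.

## 3 PROBLEM SETTING

An episode has $H$ steps and starts from an unknown initial belief. The unknown dynamics are the same at every step. The return is a known function of the visible trajectory, such as the sum of the observed rewards. It lies in $[0,V_{\max}]$, and we clip it to this range on impossible trajectories. Policies may depend on the whole history. We write $V(\pi)$ for the expected return and $V^*$ for its maximum. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Definition 1.** A column-stochastic matrix with $S$ columns is *$\kappa$-revealing* if it has a left inverse whose columns all have Euclidean norm at most $\kappa$.

Necessarily $\kappa\ge1$. A matrix with least singular value $\sigma$ is $(1/\sigma)$-revealing. A matrix satisfying the $\ell_1$ condition above is $\kappa_1$-revealing.

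We consider three settings, with $\sigma$ or $\kappa$ known to the learner.

1. **The model of Guo et al.** Action $a$ in state $s$ produces $r\sim R_a(\cdot|s)$, $s'\sim T_a(\cdot|s)$ and $z\sim Z_a(\cdot|s')$. Every $Z_a$ has $S$-th singular value at least $\sigma$, and so does $R_{a_0}$ for one known action $a_0$. We put $\kappa=1/\sigma$.
2. **One revealing action.** Action $a$ produces one of $O$ outputs $y$ and a next state $s'$ from an arbitrary kernel $P(y,s'|s,a)$. For one known action $a_0$, the matrix $P(y|s,a_0)$ is $\kappa$-revealing.
3. **The standard model.** The state emits one of $O$ symbols $y$ through a $\kappa$-revealing matrix. The agent then picks $a$, and the state moves by $T_a$.

Every POMDP allowed by Guo et al. belongs to Setting 1, with $\sigma=\min(\sigma_R,\sigma_Z)$.

## 4 ALGORITHM

The algorithm explores in Phase 1 and commits to a policy in Phase 2. In this section and in the proofs, we rescale so that $V_{\max}=1$ and assume $\epsilon\le1$.

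For each model $\theta$ of the given setting, fix a deterministic optimal policy $\pi_\theta$, its value $V_\theta$ in $\theta$, and left inverses as in Definition 1. In Setting 1 we use pseudoinverses. The true model is $\theta^*$.

### 4.1 Phase 1

Cut an episode into *segments* at *checkpoints* $0,\dots,K$. The first segment shows nothing and draws the initial state. Each checkpoint has a *probe*, which returns a symbol drawn from the hidden state at that checkpoint. The probes at $0$ and $K$ return a dummy symbol. The other segments and probes are as follows.

- In Setting 1, $K=2H+1$ and the segments alternate between $(a,r)$ and $z$. The state transition belongs to the $(a,r)$ segment. Before $(a,r)$, the probe plays $a_0$ and reads $r$. Before $z$, the probe reads $z$.
- In Setting 2, $K=H+1$ and a segment is $(a,y)$. The probe plays $a_0$ and reads $y$.
- In Setting 3, $K=H+1$ and a segment is $(y,a)$. The probe reads $y$.

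Let $\tau$ be a history ending at a checkpoint. Let $\alpha_\tau(s)\in[0,1]$ be the expected return of the whole episode when $\tau$ is continued from state $s$ under $\theta$ and $\pi_\theta$. Define the *readout*

$$w_\tau(x)=\langle\alpha_\tau,Le_x\rangle,$$

where $L$ is the left inverse of $\theta$'s probe matrix at that checkpoint. At checkpoints $0$ and $K$ the vector $\alpha_\tau$ is constant, equal to $V_\theta$ and to the return respectively. There we set $Le_x=e_1$. In all cases, under $\theta$,

$$\mathbb E[w_\tau(x)\mid s]=\alpha_\tau(s).\tag{1}$$

A *trial of $\theta$* uses one episode. Draw $k$ uniformly from $\{0,\dots,K-1\}$, follow $\pi_\theta$ to checkpoint $k$, and call the history $\tau$. Then flip a fair coin.

- On heads, run the probe. The outcome is $\omega=(u,\perp,x)$.
- On tails, run the next segment $g$ and then the next probe. The outcome is $\omega=(u,g,x)$.

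The label $u$ records whether $k=0$, $k=K-1$, or neither. In Setting 1, for $k\ge1$, it also records the segment type and the action of $\pi_\theta$ at the current step. Let $\Omega$ be the set of outcomes.

In Setting 1 the segment follows $\pi_\theta$, and we put $\iota(g)=1$. In Settings 2 and 3 its action is uniformly random. There $\iota(g)=A$ if the action agrees with $\pi_\theta$, and $\iota(g)=0$ otherwise. The first segment always has $\iota(g)=1$.

Put $(\bar A,\bar O,\rho)=(1,|Z|+|R|,6SA)$ in Setting 1, and $(\bar A,\bar O,\rho)=(A,O,3S)$ otherwise. Let

$$\Lambda=4K\kappa\sqrt{S\bar A},\qquad D=\lceil8\bar O\log(2A)\rceil.$$

**Definition 2.** The *residual* $F\in\mathbb R^\Omega$ of $(\theta,k,\tau)$ is zero on labels other than $u$, and

$$F(u,\perp,x)=\frac{2K}{\Lambda}w_\tau(x),\qquad F(u,g,x)=-\frac{2K}{\Lambda}\iota(g)\,w_{\tau g}(x).$$

The set of all residuals of $\theta$ is $\mathcal N_\theta$.

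Each trial therefore gives the learner a pair $(F,\omega)$.

### 4.2 Moment Estimation

For a sufficiently large absolute constant $C_0$, set

$$\ell=\lceil C_0\log(2|\Omega|\rho\Lambda/\epsilon)\rceil,\qquad \gamma=\frac{\epsilon}{4\Lambda},\qquad q=\lceil\ell^4/\gamma\rceil,\qquad \lambda=\frac1{|\Omega|\Lambda^2},$$

$$t_{\max}=\rho\ell^2,\qquad m=\rho\ell^4,\qquad \beta=\ell^4(D+m),\qquad n_0=q^2m^2.$$

Round $t$ records a moment matrix $M_t$ with $d_t$ columns. Write $M_{<t}=[M_1,\dots,M_{t-1}]$.

**Algorithm 1.** For $t=1,\dots,t_{\max}$, while $\sum_{s<t}d_s\le m-9\rho$:

1. Call $\theta$ *consistent* if $\|M_{<t}^\top F\|\le1$ for all $F\in\mathcal N_\theta$. Choose a consistent $\theta_t$ whose value is within $\epsilon/4$ of the supremum over consistent models. If none exists, choose any model.
2. Build the sketch matrix $B$ described below.
3. Draw $j\in\{0,\dots,\lfloor\log_2\rho\rfloor\}$ with probability proportional to $2^{-j}$. Set $d_t=9\cdot2^j$ and $n_t=d_tq^2\beta$.
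4. Draw a standard Gaussian matrix $\Gamma$ with $d_t$ columns. Let $\phi_t(F)$ be $\Gamma^\top B^\top F/\ell^2$, with each coordinate clipped to $[-1,1]$.
5. From $n_t$ trials of $\theta_t$, compute $\Sigma_t=I+n_t^{-1}\sum_i\phi_t(F_i)\phi_t(F_i)^\top$. Define the *instruments* $\psi_t=\Sigma_t^{-1/2}\phi_t$.
6. From $n_t$ further trials of $\theta_t$, record
$$M_t=\frac{q\sqrt{d_t}}{n_t}\sum_ie_{\omega_i}\psi_t(F_i)^\top.$$

By construction, $\sum_td_t\le m$ and $\|\psi_t\|\le\sqrt{d_t}$. Also $\det\Sigma_t\le2^{d_t}$, because $\operatorname{tr}\Sigma_t\le2d_t$.

**The sketch in Setting 1.** Using the Step 6 trials of earlier rounds, define

$$v(\omega)=\sum_{s<t}\frac1{n_s}\sum_i\|\psi_s(F_i)\|^2\,\mathbf 1\{\omega_i=\omega\},\qquad \Delta_t=\frac{\operatorname{diag}(1+v)}{D+m}.$$

Note that $\sum_\omega v(\omega)\le m$. Set $B=[\sqrt\lambda I,\ M_{<t},\ \Delta_t^{1/2}]$.

**The sketch in Settings 2 and 3.** For each $s<t$, run $d_sq^2m$ new trials of $\theta_s$. Let $\widehat M_s$ be $q\sqrt{d_s}$ times their average of $e_\omega\psi_s(F)^\top$. Also run $n_0$ new trials of $\theta_t$. With $i$ ranging over all these new trials, of which there are at most $2n_0$, set

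$$B=\big[\sqrt\lambda I,\ \widehat M_{<t},\ (e_{\omega_i}/\sqrt{n_0})_i\big].$$

### 4.3 Phase 2

Run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times and collect all the policies $\pi_{\theta_t}$. Estimate each one's value by rollouts to within $\epsilon/4$, with total failure probability $\delta/2$. Execute the policy with the largest estimate in all remaining episodes.

## 5 THEORY

### 5.1 PAC Theorem Setup

The notation $\widetilde{\mathcal O}$ hides powers of logarithms of the problem parameters and of $1/\delta$. We count episodes only. The search over models and the planning are not computationally efficient.

Let $M_t^*$ be the expectation of $M_t$ given everything before Step 6 of round $t$. Define

$$W_t=\lambda I+M^*_{<t}M^{*\top}_{<t}.$$

We write $\|\cdot\|_*$ for the nuclear norm. The letter $c$ denotes positive absolute constants that do not depend on $C_0$.

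### 5.2 PAC Theorem

**Theorem 1.** With probability at least $1-\delta$, the algorithm executes a policy with $V(\pi)\ge V^*-\epsilon$ on all but the first $N$ episodes, where

$$N=\widetilde{\mathcal O}\!\left(\frac{H^2V_{\max}^2\,S^2A\,(|Z|+|R|+SA)}{\sigma^2\epsilon^2}\right)\quad\text{in Setting 1,}$$

$$N=\widetilde{\mathcal O}\!\left(\frac{H^2V_{\max}^2\,S^2A\,(O+S^2)\,\kappa^2}{\epsilon^2}\right)\quad\text{in Settings 2 and 3.}$$

In Setting 1, the gain over the previous bound is at least $\frac12\min(SA,|Z|+|R|)\ge S/2$. In Setting 3, under the singular value condition, the new bound is never worse and gains at least $S/2$ once $O\ge S^2$. Both statements ignore logarithms.

The comparison has two limits. First, the earlier bound needs only $R_{a_0}$ to be well conditioned, whereas Setting 1 also uses $Z_a$, as Guo et al. do. With $R_{a_0}$ alone, Setting 2 applies with $O=|Z||R|$. Second, we claim no general improvement of the upper bound in Setting 3 under the stronger $\ell_1$ condition.

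The proof has three parts. We show that trials have low rank and that residuals lie in a small test class. We then bound the noise in the moments. Finally, we show that every round with a poor policy increases $\log\det W_t$ by a constant in expectation. The lemmas are proved in the appendix.

**Lemma 1.** Let $p\in\mathbb R^\Omega$ be the law of a trial's outcome given $(k,\tau)$.

(a) All such $p$ lie in one subspace $E$ of dimension at most $\rho$, and $E$ is orthogonal to $\mathcal N_{\theta^*}$.

(b) In a trial of $\theta$, $\mathbb EF(\omega)=(V_\theta-V(\pi_\theta))/\Lambda$.

(c) There is a set $\mathcal F$ of size at most $e^D$ whose convex hull contains every $\mathcal N_\theta$. Every $f$ in this hull has $\|f\|_\infty\le\Lambda$, and $\mathbb E[f(\omega)^2\mid k,\tau]\le1$ in every trial.

(d) In Setting 1, every residual has $\|F\|_\infty\le1$ and $\|F\|^2\le D$.

Part (c) lets us avoid a union bound over models.

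**Lemma 2.** With probability at least $0.9$, the matrices $\Xi_t=M_{<t}-M^*_{<t}$ satisfy, for all $t$,

$$\|\Xi_t^\top f\|\le1\ \text{ for all }f\in\operatorname{conv}\mathcal F,\qquad \Xi_t\Xi_t^\top\preceq\Delta_t.\tag{2}$$

Call round $t$ *active* if it is executed, (2) holds at $t$, and $V(\pi_{\theta_t})<V^*-\epsilon/2$. This event is determined by the end of Step 1.

In an active round, $\theta^*$ is consistent by Lemma 1(a) and (2). Hence $\theta_t$ is consistent and $V_{\theta_t}\ge V^*-\epsilon/4$. Put $C=\mathbb E[pF^\top]$ for a trial of $\theta_t$. Then Lemma 1 and (2) give

$$\operatorname{rank}C\le\rho,\qquad \operatorname{tr}C\ge\gamma,\qquad \|M_{<t}^{*\top}F\|\le2\ \text{ for all }F\in\mathcal N_{\theta_t}.\tag{3}$$

The unknown matrix $W_t^{1/2}$ would be an ideal sketch, since $W_t^{-1/2}CW_t^{1/2}$ has trace at least $\gamma$. The next lemma shows that $B$ can replace it. Lemmas 3 and 4 are conditional on everything up to the end of Step 1.

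**Lemma 3.** In an active round:

(a) Each fixed $F\in\mathcal N_{\theta_t}$ satisfies $\mathbb E\|B^\top F\|^2\le8$ and $\mathbb P(\|B^\top F\|>\ell)\le e^{-c\ell}$.

(b) With probability at least $1/404$, $\|W_t^{-1/2}CB\|_*\ge\gamma/15$.

**Lemma 4.** In an active round, $\mathbb E[\log\det W_{t+1}-\log\det W_t]\ge1/300$.

*Proof of Theorem 1.* The columns of the matrices $M_t^*$ lie in $E$, and their squared norms sum to at most $q^2m^2$. So throughout the run,

$$\log\det(W_t/\lambda)\le\rho\log(1+q^2m^2/\lambda)\le\rho\ell.$$

This potential starts at zero and never decreases. By Lemma 4, the expected number of active rounds is at most $300\rho\ell$. All $t_{\max}$ rounds are therefore active with probability at most $300/\ell$.

We have $\mathbb Ed_t\le9\ell$. By Markov's inequality, the loop stops early with probability at most $18/\ell$. Combining these bounds with Lemma 2, with probability at least $1/2$ some executed round satisfies (2) and is not active. Its policy is $\epsilon/2$-optimal. The repetitions and rollouts of Phase 2 then select an $\epsilon$-optimal policy with probability at least $1-\delta$.

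It remains to count episodes:

- Steps 5 and 6 use at most $2mq^2\beta=\widetilde{\mathcal O}(\Lambda^2\rho(D+\rho)/\epsilon^2)$ per run.
- The sketches use none in Setting 1. Otherwise they use at most $2n_0t_{\max}=\widetilde{\mathcal O}(\Lambda^2\rho^3/\epsilon^2)$ per run.
- The rollouts use $\widetilde{\mathcal O}(\rho/\epsilon^2)$, by Hoeffding's inequality.

Substituting $\Lambda$, $\rho$ and $D$, and undoing the rescaling, gives the theorem. ∎

### 5.3 Lower Bound

**Theorem 2.** There is an absolute constant $C_1$ such that the following holds. Let $V_{\max}=1$, $\epsilon\le1/8$ and $J=\lceil C_1\log(\kappa/\epsilon)\rceil$. Suppose

$$A\ge2,\qquad O\ge S\ge C_1J^2,\qquad H\ge C_1J^2,\qquad \kappa\ge J^3S\sqrt{AO}.$$

Consider an algorithm that uses $N$ episodes and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance with at most $S$ states and $O$ outputs. Then

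$$N\ge\frac{c\,S^2AO\kappa^2}{J^8\epsilon^2}\ \text{ in Setting 2},\qquad N\ge\frac{c\,S^2O\kappa^2}{J^8\epsilon^2}\ \text{ in Setting 3}.$$

If the instances must satisfy the $\ell_1$ condition with $\kappa_1=\kappa$, both bounds hold with $S$ in place of $S^2$.

In this range, and for $O\ge S^2$, Theorem 1 is optimal in Setting 2 up to logarithms and the factor $H^2$. The same holds in Setting 3 for fixed $A$. The last claim settles the gap between $\sqrt O$ and $O$ left by Chen et al. (2023), for large $\kappa_1$.

## 6 CONCLUSION

The sample complexity of learning revealing POMDPs need not carry the number of model parameters as a factor. Removing that factor improves the bound of Guo et al. and the later likelihood-based bounds. In Setting 2 it gives the optimal dependence on $S$, $A$, $O$, $\kappa$ and $\epsilon$ in the range just described.

We have not determined the optimal dependence on $H$, or whether the additive terms $SA$ and $S^2$ are needed. Our hard instances use Definition 1 and have small singular values. The optimal rate under the singular value condition, including Setting 1, remains open.

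## A Appendix Overview

Appendix B states the published results we use. Appendix C proves Lemmas 1–4, and Appendix D proves Theorem 2.

Because $C_0$ is large, any fixed polynomial in $|\Omega|,\rho,\Lambda,1/\epsilon,\ell$ can be absorbed into a factor $e^{-c\ell}$ by decreasing $c$. We do this without comment.

## B Helper Lemmas

**Grothendieck's inequality** (dual form, with constant less than 2; see Pisier, 2012). For finitely many vectors $x_i,y_j$ of norm at most 1, the matrix $(\frac12\langle x_i,y_j\rangle)$ is a convex combination of matrices $(s_is'_j)$ with $s_i,s'_j\in\{\pm1\}$.

**Matrix Freedman** (Tropp, 2011). Let $Y_k$ be a $d\times d'$ matrix martingale with $Y_0=0$ and increments $X_i$ of norm at most $b$. Write $\mathbb E_i$ for expectation given the past of step $i$. Consider the event that, for some $k$, $\|Y_k\|\ge x$ while $\sum_{i\le k}\mathbb E_iX_iX_i^\top$ and $\sum_{i\le k}\mathbb E_iX_i^\top X_i$ both have norm at most $v$. Its probability is at most

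$$(d+d')\exp\!\left(-\frac{x^2}{2v+2bx/3}\right).$$

**Matrix Chernoff** (Tropp, 2012). Take $n$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$. Their average is $\succeq I/2$ except with probability at most $de^{-n/(8b)}$.

**Gaussian matrices** (Davidson and Szarek, 2001). For $d\le d'$, a $d\times d'$ standard Gaussian matrix has least singular value at least $\sqrt{d'}-\sqrt d-x$ except with probability at most $e^{-x^2/2}$. In particular, for $d'=9d$ it is at least $\sqrt d$ with probability at least $1/3$.

## C Main Lemmas

### C.1 Proof of Lemma 1

(a) Given the hidden state at checkpoint $k$, the law of the outcome depends only on the label $u$. Thus $p=Q_ub$, where $b$ is the true belief and $Q_u$ is a fixed matrix with $S$ columns. There are at most $\rho/S$ labels. Let $E$ be the span of all these columns.

Take $F\in\mathcal N_{\theta^*}$ with label $u$. It vanishes on the support of $Q_{u'}$ for $u'\ne u$. By (1) and the choice of the weights $\iota$,

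$$F^\top Q_ue_s=\frac K\Lambda\Big(\alpha_\tau(s)-\mathbb E[\alpha_{\tau g}(s')\mid s]\Big)=0,$$

where $g$ follows $\pi_{\theta^*}$ and $s'$ is the state at the next checkpoint.

(b) Let $U_k$ be the expected readout when $\pi_\theta$ is followed in the true model to checkpoint $k$ and the probe is run there. Then

$$\mathbb E[F(\omega)\mid k]=\frac K\Lambda(U_k-U_{k+1}).$$

Average over $k$, using $U_0=V_\theta$ and $U_K=V(\pi_\theta)$.

(c) Arrange the entries of $F$ with label $u$ in a matrix. Its rows are $\perp$ and the at most $\bar O$ segments that agree with $\pi_\theta$. Its columns are the at most $2\bar O$ probe symbols, with those for heads and tails kept separate. Each entry that corresponds to an outcome has the form

$$\frac{\iota}{\sqrt{\bar A}}\cdot\frac12\left\langle\pm\frac{\alpha}{\sqrt S},\frac{Le_x}{\kappa}\right\rangle,$$

where $\iota(\perp)=1$. The first vector depends only on the row and the second only on the column. Both have norm at most 1.

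By Grothendieck's inequality, $F$ is a convex combination of functions

$$\mathbf 1\{\text{label}=u\}\,\frac{\iota}{\sqrt{\bar A}}\,s_{\rm row}\,s'_{\rm column}$$

supported on those rows. Each is specified by a label, the signs, and the rule that prescribes the segment's action. The rule is a single action in Setting 2 and a map from symbols to actions in Setting 3. So there are at most $6A\cdot2^{3\bar O+1}A^{\bar O}\le e^D$ such functions. Let $\mathcal F$ be this set.

These functions are bounded by $\sqrt{\bar A}\le\Lambda$. A uniformly random action agrees with a given rule with probability $1/A$, so their conditional second moments are at most 1. Both bounds pass to the convex hull.

(d) The pseudoinverses have spectral norm at most $\kappa$, so $\|w_\tau\|\le\kappa\sqrt S$. Each of the at most $\bar O+1$ rows of $F$ therefore has Euclidean norm at most $1/2$. ∎

### C.2 Proof of Lemma 2

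**Whitening.** Apply matrix Chernoff to $I+\phi_t\phi_t^\top$, conjugated by the inverse square root of its mean. These matrices have norm at most $1+d_t$. Except with probability $e^{-c\ell}$, every round has $\Sigma_t\succeq\frac12(I+\mathbb E\phi_t\phi_t^\top)$, and hence

$$\mathbb E\psi_t\psi_t^\top\preceq2I.$$

We stop the martingales below before Step 6 of the first round where this fails.

Number the Step 6 trials of all rounds consecutively. For trial $i$ in round $t$, put $c_i=(q\sqrt{d_t}/n_t)\psi_t(F_i)$, placed in the block of $\mathbb R^m$ belonging to that round. Then $\Xi_t$, padded with zero columns, is a partial sum of the martingale

$$\sum_i\big(e_{\omega_i}c_i^\top-\mathbb E_i[e_{\omega_i}c_i^\top]\big).$$

Different rounds use disjoint blocks, so

$$\|c_i\|\le\frac1{q\beta},\qquad \sum_i\mathbb E_ic_ic_i^\top\preceq\frac2\beta I.\tag{4}$$

**The first bound.** Fix $f\in\mathcal F$ and a unit vector $h\in\mathbb R^m$. The vector $c_i$ is determined by the trial's $(k,\tau)$. By Lemma 1(c), (4) and $q\ge\Lambda$, the martingale $f^\top\Xi h$ has increments at most $2/\beta$ and total conditional variance at most $2/\beta$.

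By Freedman's inequality, it ever exceeds $1/2$ with probability at most $2e^{-\beta/20}$. Take a union bound over $\mathcal F$ and a $1/2$-net of the unit sphere of size at most $5^m$. Except with probability $e^{-c\ell}$, we get $\|\Xi_t^\top f\|\le1$ for all $t$ and all $f\in\mathcal F$. Convexity extends this to the hull.

**The second bound.** Let $v_i(\omega)=\beta\sum_{i'<i}\|c_{i'}\|^2\mathbf 1\{\omega_{i'}=\omega\}$. At the start of a round, this equals the vector $v$ of Section 4.2. Give $\omega$ the predictable *level* $j_i(\omega)=\lfloor\log_2(1+v_i(\omega))\rfloor$. With rows indexed by pairs of an outcome and a level, define

$$X_i=\sqrt\beta\,2^{-j_i(\omega_i)/2}\,e_{(\omega_i,j_i(\omega_i))}c_i^\top,\qquad Y=\sum_i(X_i-\mathbb E_iX_i).$$

By (4), $\|X_i\|\le1$ and $\sum_i\mathbb E_iX_i^\top X_i\preceq2I$.

The matrix $\sum_i\mathbb E_iX_iX_i^\top$ is diagonal. Its $(\omega,j)$ entry is $\sum_i\mathbb E_iz_i$, where

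$$z_i=2^{-j}\beta\|c_i\|^2\,\mathbf 1\{\omega_i=\omega,\ j_i(\omega)=j\}\in[0,1].$$

The definition of the levels gives $\sum_iz_i\le2$ on every path. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_i(\mathbb E_iz_i/2-z_i)$ is a supermartingale. So the entry exceeds $\ell$ with probability at most $e^{2-\ell/2}$.

Centering can only decrease the two variance matrices. A union bound over $(\omega,j)$ and matrix Freedman now give $\|Y\|\le\ell^2/2$ at all times, except with probability $e^{-c\ell}$.

Given $y\in\mathbb R^\Omega$, set $\tilde y(\omega,j)=2^{j/2}y(\omega)$ for $j$ up to the current level of $\omega$, and zero above it. Then

$$\sqrt\beta\,y^\top\Xi_t=\tilde y^\top Y,\qquad \|\tilde y\|^2\le2\sum_\omega(1+v(\omega))y(\omega)^2.$$

Since $\beta=\ell^4(D+m)$, it follows that $\|\Xi_t^\top y\|^2\le y^\top\Delta_ty$. ∎

### C.3 Proof of Lemma 3

Write $W=W_t$, $M^*=M^*_{<t}$ and $\widehat M=\widehat M_{<t}$. By Lemma 1(c), $\lambda\|F\|^2\le1$.

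**Setting 1.** Consistency and Lemma 1(d) give

$$\|B^\top F\|^2\le1+1+\frac{\|F\|^2+m\|F\|_\infty^2}{D+m}\le3.$$

By (2), $W\preceq\lambda I+2M_{<t}M_{<t}^\top+2\Delta_t\preceq2BB^\top$. Hence

$$\sqrt2\,\|W^{-1/2}CB\|_*\ge\|W^{-1/2}CW^{1/2}\|_*\ge\operatorname{tr}C\ge\gamma.$$

**Settings 2 and 3, part (a).** We can write $\widehat M=\sum_ie_{\omega_i}b_i^\top$ as a sum over the independent new trials. Here $\|b_i\|\le n_0^{-1/2}$, and $b_i=0$ for the $n_0$ trials of $\theta_t$. Also $\mathbb E\widehat M=M^*$.

The vector $(\widehat M-M^*)^\top F$ is a sum of independent centered vectors of norm at most 2, with total variance at most 1. The sum $\sum_iF(\omega_i)^2/n_0$ has independent terms in $[0,1]$ and mean at most 2. Together with (3), this gives

$$\mathbb E\|B^\top F\|^2\le1+(4+1)+2=8.$$

By matrix Freedman, except with probability $e^{-c\ell}$, that vector has norm at most $\ell/2$ and that sum is at most $\ell$. Then $\|B^\top F\|^2\le1+(2+\ell/2)^2+\ell\le\ell^2$.

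**Settings 2 and 3, part (b).** Put

$$y(\omega)=W^{-1/2}Ce_\omega,\qquad z_i=\min\{\|y(\omega_i)\|^2/n_0,\ \gamma^2\},\qquad \mu=\sum_i\mathbb Ez_i.$$

*Case 1: $\mu\ge\gamma^2/100$.* The variance of $\sum_iz_i$ is at most $\gamma^2\mu\le100\mu^2$. By the Paley–Zygmund inequality, $\sum_iz_i\ge\mu/2$ with probability at least $1/404$. On that event, the last block of $W^{-1/2}CB$ has Frobenius norm at least $\gamma/15$. The nuclear norm of the whole matrix is at least as large.

*Case 2: $\mu<\gamma^2/100$.* Let $\mathcal B=\{\omega:\|y(\omega)\|^2>n_0\gamma^2\}$, and let $P$ be the coordinate projection onto its complement. Then $\sum_i\mathbb P(\omega_i\in\mathcal B)\le1/100$. In particular, a trial of $\theta_t$ lands in $\mathcal B$ with probability at most $1/(100n_0)$. By Cauchy–Schwarz,

$$\operatorname{tr}(CP)=\mathbb E[F(\omega)\mathbf 1\{\omega\notin\mathcal B\}]\ge\gamma-\frac1{10\sqrt{n_0}}\ge0.9\gamma.$$

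The matrix $U=W^{-1/2}[\sqrt\lambda I,M^*]$ satisfies $UU^\top=I$. Define

$$\chi=\operatorname{tr}\big(U^\top W^{-1/2}CP\,[\sqrt\lambda I,\widehat M]\big).$$

Its mean is $\operatorname{tr}(CP)$. Up to an additive constant, it equals

$$\sum_i\mathbf 1\{\omega_i\notin\mathcal B\}\,y(\omega_i)^\top W^{-1/2}M^*b_i.$$

The square of the $i$-th term is at most $z_i$, so $\operatorname{Var}\chi\le\mu$. Chebyshev's inequality gives $\chi\ge\gamma/2$ except with probability $1/16$.

With probability at least $0.99$, no new outcome lies in $\mathcal B$, so $P\widehat M=\widehat M$. In that case $P[\sqrt\lambda I,\widehat M]$ is obtained from $B$ by deleting or zeroing columns. Since $\|U\|=1$, we then have $\chi\le\|W^{-1/2}CB\|_*$. Both events hold together with probability at least $0.9$. ∎

### C.4 Proof of Lemma 4

Put $X=W_t^{-1/2}CB$. With the expectation taken over one trial of $\theta_t$, define

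$$Y=q\sqrt{d_t}\,W_t^{-1/2}\,\mathbb E[p\,\phi_t(F)^\top].$$

Then $W_t^{-1/2}M_t^*=Y\Sigma_t^{-1/2}$. Using $\Sigma_t\succeq I$ and $\det\Sigma_t\le2^{d_t}$,

$$\frac{\det W_{t+1}}{\det W_t}=\frac{\det(\Sigma_t+Y^\top Y)}{\det\Sigma_t}\ge2^{-d_t}\det(I+Y^\top Y).\tag{5}$$

**Clipping is negligible.** Draw $F$ from an independent trial of $\theta_t$. By Lemma 3(a) and the Gaussian tail bound, some coordinate of $\phi_t(F)$ is clipped with probability at most $e^{-c\ell}$. This probability is over $F$, $B$, $j$ and $\Gamma$.

We also have $\mathbb E\|\Gamma^\top B^\top F\|^2\le72\rho$, $\|p\|\le1$ and $\|W_t^{-1/2}\|\le\lambda^{-1/2}$. By Cauchy–Schwarz, the left side of the inequality

$$\big\|Y-q\sqrt{d_t}\,X\Gamma/\ell^2\big\|\le1\tag{6}$$

has expectation at most $e^{-c\ell}$. So (6) holds except with probability $e^{-c\ell}$.

**Some width makes progress.** Suppose $\|X\|_*\ge\gamma/15$. The matrix $X$ has rank at most $\rho$, so its singular values satisfy

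$$\|X\|_*\le\sum_{2^j\le\rho}2^j\sigma_{2^j}(X).$$

Hence some $j^*$, determined by $B$, has $\sigma_{2^{j^*}}(X)\ge\gamma/(15\ell\,2^{j^*})$.

Step 3 draws $j=j^*$ with probability at least $2^{-j^*-1}$. Given this, apply the Gaussian matrix bound to the projection of $\Gamma$ on the top $2^j$ right singular vectors of $X$. With probability at least $1/3$,

$$\sigma_{2^j}(X\Gamma)\ge2^{j/2}\sigma_{2^j}(X).$$

If (6) also holds, then $Y$ has $d_t/9$ singular values that are each at least $q\gamma/(5\ell^3)-1\ge\ell/5-1$. Since $\ell$ is large, (5) shows that the log determinant grows by at least $d_t=9\cdot2^{j^*}$.

The growth is always nonnegative. By Lemma 3(b), its expectation is at least

$$\frac1{404}\cdot\frac12\cdot\frac13\cdot9-9\rho e^{-c\ell}\ge\frac1{300}.\qquad∎$$

## D Lower Bound Theorem

This appendix has its own notation. We treat Setting 2 and give the changes for the other claims at the end. Throughout, $C_1$ is sufficiently large.

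### D.1 The Instances

Let $n\le d$ be the largest powers of two not exceeding $S/(20J^2)$ and $O/(20J^2)$ respectively. Let $h_1,\dots,h_n\in\{\pm1\}^d$ be orthogonal Hadamard rows. Put

$$\epsilon_0=8\epsilon,\qquad p_0=\frac1{2J},\qquad \zeta=\frac{6J}\kappa,\qquad \vartheta=\frac4{\kappa\sqrt n},\qquad w=\epsilon_0\vartheta.$$

The following hidden parameters are drawn independently and uniformly:

- sign vectors $\mu,\nu\in\{\pm1\}^d$;
- a *special pair* $(i^*,a^*)\in[n]\times[A]$;
- a *code* in $[A]^{J-1}$.

Split the actions into two nonempty classes, called $+$ and $-$.

**Transitions.** An episode has $J$ stages. In each stage the agent walks down a binary tree to a leaf $i\in[n]$, and then passes through $J$ layers. Its position is determined by its actions. The state is also either *live* or *dead*. It starts live with probability $\epsilon_0$, and a dead state stays dead.

A live state draws a fresh uniform sign $j$ on reaching a leaf. The action at the leaf preserves the sign if the leaf and action form the special pair. The action at layer $l<J$ preserves it if it equals the $l$-th code letter. Otherwise these steps redraw the sign. On entering each layer, a live state also draws a fresh uniform copy index in $[n]$.

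At layer $J$, the state stays live only if the action's class equals its sign. After the last stage, a live state visits a winning state, and the return is 1. Otherwise the return is 0. Both cases finish in an absorbing end state.

**Outputs.** Outputs depend only on the current state. The winning and end states emit their own symbols. At any other position $v$, with probability $p_0$ the output is a *flag* $(v,b)$, where $b\in\{\pm1\}$ has mean $\zeta$ if live and 0 if dead. With the remaining probability the output is as follows.

- An internal tree node emits a blank.
- Leaf $i$ emits a *pattern* $(x,s)$ with $x$ uniform in $[d]$. The sign $s$ equals $j\mu_xh_i(x)$ if live and is uniform if dead.
- A layer emits a pattern or an *index*, with equal probability. Its pattern $(x,s)$ has $x$ uniform, and $s$ has mean $\vartheta j\nu_x$ if live and 0 if dead. Its index lies in $[n]\times\{\pm1\}$ and is uniform if dead. If live, the index is the state's own copy and sign with probability $1/2$, and otherwise is uniform on $[n]\times\{-j\}$.

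The leaves of one stage share a pattern alphabet. All other pattern and index alphabets are disjoint. The construction uses at most $8nJ^2+2\le S$ states, at most $12dJ^2+3\le O$ outputs, and $H_0\le3J^2$ steps before absorption.

An agent that knows the parameters wins whenever it starts live and all $J$ leaves emit patterns. Therefore $V^*\ge\epsilon_0(1-p_0)^J\ge4\epsilon$.

### D.2 The Instances Are Revealing

Let $z_v$ be the indicator of the dead state at $v$, and $u_v$ the uniform distribution on the live states at $v$. At a layer, let $u_{v,j}$ be uniform on the live states with sign $j$. Assign to each output the following column of the left inverse.

| Output | Column |
|---|---|
| Flag $(v,b)$ | $p_0^{-1}\big(z_v+b(u_v-z_v)/\zeta\big)$ |
| Leaf pattern $(x,s)$ | $\frac{s\mu_x}{2(1-p_0)}\sum_ih_i(x)(e_{i,+}-e_{i,-})$, over that stage's leaves |
| Pattern $(x,s)$ at layer $v$ | $\frac{s\nu_x}{(1-p_0)\vartheta}(u_{v,+}-u_{v,-})$ |
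| Index $(i,j)$ at layer $v$ | $\frac4{1-p_0}(e_{v,i,j}-u_{v,j})$ |

The blank gets the zero column, and each terminal symbol gets the indicator of its state.

For a dead state, the expected column is $z_v$. For a live state, the flags contribute $u_v$. At a leaf, the patterns add $e_{i,j}-u_v$, by orthogonality of the $h_i$. At a layer, the patterns add $u_{v,j}-u_v$ and the indices add $e_{v,i,j}-u_{v,j}$. So the expected column is always the indicator of the current state.

The four types of column have Euclidean norms at most $6J/\zeta$, $2n$, $4/(\vartheta\sqrt n)$ and $16$. Each of these is at most $\kappa$.

### D.3 A First-Order Approximation

Say that the agent *enters the code* if, in some stage, its actions at layers $1,\dots,J-1$ equal the code. We stop the experiment the first time this happens. Put

$$N_0=\left\lfloor\frac{nAd}{400J^2w^2}\right\rfloor.$$

We will show that any algorithm enters the code within $N_0$ episodes with probability less than $1/4$, averaged over the hidden parameters. The hypotheses give $\vartheta\le\zeta$, $H_0\zeta\le1/2$ and $N_0\le\kappa^4/\epsilon^2$. In particular, $N_0J2^{1-J}\le0.01$.

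Fix the parameters and a stopped trajectory of one episode, omitting terminal symbols. Consider its likelihood ratio against the process that starts dead. The policy's action probabilities cancel in this ratio. Averaging over copy indices makes the index symbols uniform. The ratio is therefore the expectation, over hidden paths with the actions held fixed, of a product of factors. These equal 1 while the state is dead. While it is live, they are:

- $1+j\xi$ at a leaf pattern, where $\xi=s\mu_xh_i(x)$;
- $1+\zeta b$ at a flag;
- $1+\vartheta j\nu_xs$ at a layer pattern.

Put $\xi=0$ for a leaf that emitted a flag. Call the last two kinds of factor *weak*.

Each leaf factor is nonnegative and has conditional mean 1. In a completed stage the code was not entered, so the sign was redrawn. The leaf factor of that stage times its survival indicator therefore has conditional mean $1/2$.

Expand the product of the weak factors, keeping all leaf factors. The constant term has expectation 1. The first-order terms in stage $k$ have these expectations:

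- For a flag, $\epsilon_02^{1-k}\zeta b$.
- For a pattern $(x,s)$ at layer $l$, $w2^{1-k}\xi\nu_xs$, with $\xi$ taken from this stage's leaf. This requires that the special pair and the first $l-1$ code letters were played in this stage. Otherwise the expectation is zero.

The higher-order terms sum to at most $(H_0\zeta)^2$ in absolute value, and they vanish unless the episode starts live. So their contribution is at most $\epsilon_0(H_0\zeta)^2$.

The weak factors multiply to at most 2. The same computation therefore shows that, for every policy,

$$\mathbb P(\text{win without entering the code})\le2^{1-J}.\tag{7}$$

Define the *ideal process* by modifying the dead process. Each flag and layer pattern has its density multiplied by 1 plus the corresponding first-order expectation above. This is a valid process, since each such expectation is odd in the current sign and uses no later symbols. It never wins.

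The ideal likelihood ratio is at least $1/2$ and is within $2\epsilon_0(H_0\zeta)^2$ of the real one. For any policy, the $\chi^2$ divergence of a real stopped episode from an ideal one, without terminal symbols, is thus at most $8\epsilon_0^2(H_0\zeta)^4$. By the chain rule, the KL divergence over $N_0$ episodes is at most

$$8N_0\epsilon_0^2(H_0\zeta)^4\le\frac{J^4S^2AO}{\kappa^2}\le J^{-2}.$$

By Pinsker's inequality and (7), the real and ideal stopped experiments are within $0.02$ in total variation.

### D.4 The Ideal Process Hides the Code

The *null process* is the ideal process with unbiased layer patterns. It does not depend on any hidden parameter. Under it, the code is entered with probability at most $N_0J2^{1-J}\le0.01$. By Markov's inequality, the special pair is played more than

$$N_1=\lfloor20N_0J/(nA)\rfloor$$

times with probability at most $0.05$.

Fix the special pair and the code. Prepare a tape of $N_1$ records, independent given $\mu$ and $\nu$. A record contains a uniform $x\in[d]$ and $J$ pairs $(x_l,s_l)$, which are independent given $x$. Each $x_l$ is uniform, and each sign $s_l$ has mean $w\mu_x\nu_{x_l}$.

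Use one record each time the special pair is played. The action precedes the output in Setting 2, so this decision is made before $x$ is seen. If the leaf emits a pattern, show $(x,s)$ with $s$ uniform. If layer $l$ then emits a pattern after a correct code prefix, show $(x_l,\,s\,h_{i^*}(x)s_l)$ with probability $2^{1-k}$. Generate everything else as in the null process.

Until the tape runs out, this simulates the ideal process with no other access to $\mu$ or $\nu$. With an unbiased tape it simulates the null process.

We now compare the tape, averaged over $\mu$ and $\nu$, with the unbiased tape. Let $\mu',\nu'$ be independent copies, and put $X=\langle\mu,\mu'\rangle/d$ and $Y=\langle\nu,\nu'\rangle/d$. Then

$$1+\chi^2=\mathbb E\Big[\Big(\frac1d\sum_x(1+w^2\mu_x\mu'_xY)^J\Big)^{N_1}\Big]\le e^{N_1J^2w^4}\,\mathbb Ee^{\eta XY},$$

where $\eta=N_1Jw^2\le d/20$. Here we used $1+z\le e^z\le1+z+z^2$ for $|z|\le1$.

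The variables $X$ and $Y$ are independent averages of $d$ uniform signs, so

$$\mathbb Ee^{\eta XY}\le\mathbb Ee^{\eta^2Y^2/(2d)}\le(1-\eta^2/d^2)^{-1/2}.$$

Also $N_1J^2w^4\le dJ/\kappa^2\le0.001$. Hence $\chi^2\le0.01$, and the two tapes are within $0.05$ in total variation.

Apply this to the event that the code is entered or the tape runs out. Adding the error from Section D.3, the real probability of entering the code is at most $0.01+0.05+0.05+0.02<1/4$.

### D.5 Proof of Theorem 2

An $\epsilon$-optimal policy has value at least $3\epsilon$. By (7), it enters the code with probability at least $2\epsilon$ per episode. Run the given algorithm, and then run its output for $\lceil1/\epsilon\rceil$ more episodes. This enters the code with probability at least $\frac34(1-e^{-2})>\frac14$ on every instance.

Therefore $N+\lceil1/\epsilon\rceil>N_0$. Since $n\ge S/(40J^2)$ and $d\ge O/(40J^2)$, we obtain

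$$N\ge\frac{c\,S^2AO\kappa^2}{J^8\epsilon^2}.$$

In Setting 3 the output precedes the action. Let every action at leaf $i^*$ preserve the sign. The use of a record is then still decided before the leaf's output is seen. The proof goes through with $nA$ replaced by $n$ in $N_0$ and $N_1$.

For the $\ell_1$ condition, take $\vartheta=4/\kappa$. The columns in Section D.2 then have $\ell_1$ norms at most $6J/\zeta$, $2n$, $4/\vartheta$ and $16$, each at most $\kappa$. All the other estimates still hold, and $N_0$ loses one factor of $n$. ∎
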